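# The Rate of Uniform N-Term Approximation of Trivariate Quadratic Saddles by Linear Splines over Anisotropic Tetrahedralizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear spline has one coefficient per vertex, and $N$ vertices can carry on the order of $N^2$ tetrahedra. Lower bounds that count tetrahedra therefore leave $N$-term rates undetermined. For every trivariate quadratic polynomial with nonsingular Hessian, we prove that the least uniform error over all conformal tetrahedralizations of the cube with $N$ vertices is $N^{-2/3}$, up to a power of $\log N$. The shapes, sizes and number of the tetrahedra are unrestricted. The new case is that of saddles. The lower bound extends to $\alpha$-Hölder smooth functions, $2<\alpha\le3$, whose Hessian is nonsingular somewhere, provided that the mesh width at error $\varepsilon$ is at most $\varepsilon^{1/\alpha}$.**

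## I. Introduction

Adaptive linear splines give sparse models of images and videos. Over a mesh with vertex set $Y$, such a spline is a combination

$$f_N=\sum_{y\in Y}f_N(y)\,\varphi_y \tag{1}$$

of $N=|Y|$ hat functions. The basic question is how fast the error can decay when the mesh is chosen freely.

Demaret and Iske [5] studied this question for images, and Iske and Wagner [8] took it up for videos. The trivariate setting has a new feature. In the plane, Euler's formula ties the number of triangles to $N$. In space there can be on the order of $N^2$ tetrahedra [7], [8], and (1) does not charge for them. Can this surplus buy a better rate?

The model targets are quadratic polynomials. If the Hessian is definite, a uniform error $\varepsilon$ forces all edges to have length $O(\sqrt\varepsilon)$, so the surplus is useless. A saddle, however, is affine along a whole cone of directions. One vertex can then serve many long tetrahedra.

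Bivariate saddles are treated in [1], [2], [10], and Atariah, Rote and Wintraecken [1] ask about optimal meshes for trivariate quadratics. The multivariate theory of anisotropic meshes [3], [4], [9] counts simplices. For a trivariate saddle, on the order of $\varepsilon^{-3/2}$ tetrahedra are needed. Bounding the volume of a vertex star shows only that on the order of $\varepsilon^{-1}$ vertices are needed.

In this paper, we close this gap up to logarithms. Let $E_N(f)$ be the infimum of $\|f-f_N\|_{L^\infty([0,1]^3)}$ over all conformal tetrahedralizations of the cube with at most $N$ vertices and all linear splines $f_N$ over them. For every quadratic polynomial $f$ with nonsingular Hessian and all large $N$, we prove

$$N^{-2/3}(\log N)^{-C_1}\le E_N(f)\le C_fN^{-2/3}, \tag{2}$$

where $C_1$ is an absolute constant. The vertex count behind (2) is special to dimension three: its analogue in dimension four fails by a power.

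The proof follows thin ruled surfaces in the mesh until they end at vertices. Few such surfaces can pass over the same vertex. Many can end sideways at one vertex, but they then form a pinwheel, and there is room for only a few pinwheels.

Two ingredients have relatives elsewhere. Reading a point as a quadratic polynomial is a parabolic version of Wolff's treatment of circle tangencies [11]. The half-planes of our pinwheels are the wings of the crooked planes of Drumm and Goldman [6], whose disjointness is also governed by linear inequalities.

Section II describes the shape of the tetrahedra. Section III proves the lower bound. Section IV gives two examples and states the limits of the result.

## II. Linear Splines and Their Tetrahedra

A *conformal tetrahedralization* $\mathcal T$ is a finite set of tetrahedra which, with their faces, form a simplicial complex. Its union need not be convex. A *linear spline* over $\mathcal T$ is continuous and affine on each tetrahedron.

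Let $f$ be a quadratic polynomial with quadratic part $Q$. If $f$ is within $\varepsilon$ of an affine function on a tetrahedron $S$, then a second difference gives

$$|Q(x-y)|\le 8\varepsilon\qquad\text{for all }x,y\in S. \tag{3}$$

Up to sign and a linear change of variables, a nonsingular indefinite form is

$$Q(x)=uv+w^2,\qquad x=(u,w,v).$$

We call $u$ the *time*, $w$ the *lateral position* and $v$ the *height*. A *slice* is a plane of constant time. The *slope* of a line is $dw/du$. For $\beta\in\mathbb R$ put

$$W_\beta(x)=w-\beta u,\qquad P_\beta(x)=v+2\beta w-\beta^2u .$$

Then

$$Q=uP_\beta+W_\beta^2,\quad W_{\beta+\gamma}=W_\beta-\gamma u,\quad P_{\beta+\gamma}=P_\beta+2\gamma W_\beta-\gamma^2u. \tag{4}$$

In the *frame of* $(x,\beta)$, a point $y$ has the coordinates $(u,W_\beta,P_\beta)(y-x)$. This change preserves $Q$ and volume, and lowers slopes by $\beta$. The lateral reflection $w\mapsto-w$ and the time reversal $(u,v)\mapsto(-u,-v)$ also preserve $Q$.

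**Definition 1:** A conformal tetrahedralization is a *unit tetrahedralization* if $|Q(x-y)|\le1$ whenever $x,y$ lie in one tetrahedron. □

For each tetrahedron $S$, fix an edge of largest time extent $\ell_S$. Its slope $\beta_S$ is the *slope of* $S$.

**Lemma 1:** If $x,y$ lie in a tetrahedron $S$ of a unit tetrahedralization, then

$$|W_{\beta_S}(x-y)|\le2,\qquad |P_{\beta_S}(x-y)|\le10/\ell_S .$$

If they also lie in one slice, then $|w(x-y)|\le1$.

*Proof:* The last claim holds because $Q=w^2$ when $u=0$. Choose the frame in which the fixed edge runs from $0$ to $(\ell_S,0,v_1)$. Then $|v_1|\le1/\ell_S$, and every point of $S$ has $|w|\le1$. Comparison with the two endpoints gives $|uv|\le2$ and $|(\ell_S-u)(v_1-v)|\le2$. One of $u$ and $\ell_S-u$ is at least $\ell_S/2$, so $|v|\le5/\ell_S$. ■

**Lemma 2:** Let two disjoint paths in one slice both cross the strip $|w-w(y_0)|\le\rho$, where $y_0$ lies in that slice. Suppose that $|P_\beta(y-c)|\le H$ on the first path, that $|P_{\beta'}(y-c')|\le H$ on the second, and that both inequalities hold at $y_0$. Then $|\beta-\beta'|\le2H/\rho$.

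*Proof:* Take subpaths that join the two sides within the strip. If $2|\beta-\beta'|\rho>4H$, their endpoints have opposite vertical orders on the two sides. Hence they meet. ■

## III. N-Term Approximation of Saddle Functions

In this section, $\mathcal T$ is a unit tetrahedralization with $N$ vertices such that

$$[-L,L]^3\subset\textstyle\bigcup\mathcal T\subset[-AL,AL]^3. \tag{5}$$

Here $A$ is fixed and $L$ is large. Our aim is to show that $N$ is at least $L^3$ divided by a power of $\log L$. We use the parameters

$$\Lambda=\lceil\log L\rceil,\quad \eta=\Lambda^{-2},\quad K=\Lambda^6,\quad r=\Lambda^m,$$
$$R=r^2,\qquad Z=\Lambda^{10}r,\qquad D=\eta R/10 .$$

The integer $m\ge13$ is fixed at the end. Note that $K=o(r)$ and $Z=o(D)$ as $L\to\infty$. Constants in $O(\cdot)$ may depend on $A$. We write $X\lessapprox X'$ if $X\le\Lambda^CX'$ for large $L$, where $C$ is absolute and in particular **independent of $m$**.

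### A. Sheets of Long Edges

Call a tetrahedron *forward* if its extent in $u$ is at least its extent in $v$. After exchanging $u$ and $v$ if necessary, forward tetrahedra cover at least half of $[-L/2,L/2]^3$. For a set of times of measure at least $L/4$, they therefore cover area at least $L^2/4$ in the slice of this cube.

By the Hardy–Littlewood maximal inequality, we can choose one of these times, and translate it to $0$, so that

$$\#\{\text{vertices with }|u|\le t\}\le48\,tN/L\qquad\text{for all }t>0. \tag{6}$$

The slice $u=0$ is the *base slice*. It contains no vertex. Fix $h\in(0,1)$ so small that any two disjoint sections of tetrahedra by this slice are more than $10h$ apart.

From a point $x=x_0$ of the base slice we walk in both lateral directions. Let $S_k$ be the first tetrahedron containing $x_k$, in a fixed enumeration, and let $b_k$ be its slope. Moving away from $k=0$, set

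$$x_{k\pm1}=x_k\pm h\,(0,1,-2b_k).$$

While the walk stays in the mesh and $|b_k|\le3$, consecutive tetrahedra share a face that meets the base slice. So they share an edge crossing it.

For $k\ne0$, let $e_k$ be such an edge common to $S_k$ and its predecessor. Let $e_0$ be the first edge of $S_0$ crossing the slice. Consecutive edges then lie in a common tetrahedron. Put $\beta=b_0$. We only consider points $x$ with $|\beta|\le2$.

A *scale* is a number $\ell=2^iR$ with $i\in\mathbb N_0$. We always write $a=R/\ell$.

**Definition 2:** A *sheet of scale $\ell$ through $x$* is an interval of indices containing $0$ on which

- $|k|h\le R$ and $|b_k-\beta|\le a$, and
- $e_k$ begins before time $-\ell$ and ends after time $\ell$. □

Sheets exist only for $\ell\le2AL$, hence at $O(\Lambda)$ scales.

Interpolating the endpoints of consecutive edges linearly, we obtain segments $e_s$ for real $s$. Each lies in $S_k$, where $k$ is $s$ rounded towards zero. Let $c_s$ be the later endpoint of $e_s$, and let $e_s(u)$ be the point at time $u$ on the *line* through $e_s$.

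We call $e_s$ *alive* at time $u\ge0$ if $u<u(c_s)$. An *arc* is the path $s\mapsto e_s(u)$ over an interval of $s$. It is alive if all its segments are. A *$\beta$-path* is a path in a slice of $\bigcup\mathcal T$ such that every tetrahedron meeting it has slope within $2a$ of $\beta$. A $\beta$-path and a $\beta'$-path are disjoint if $|\beta-\beta'|>4a$.

**Lemma 3:** Consider a sheet in the frame of $(x,\beta)$, and let $\ell/2\le u\le2K\ell$.

(a) Along each line, $|dw/du|\le2a$ and $dv/du=O(a^2)$. At time $u$, the lines of consecutive edges are $O(K)$ apart laterally. At $e_s(u)$ we have $w=O(KR)$, $v=O(KaR)$ and $Q=O(KR^2)$.

(b) If $w$ oscillates by at most $\rho$ on an arc, then $v$ oscillates by $O(a(\rho+K))$ on it.

(c) Every tetrahedron meeting an alive arc contains an edge of the sheet. Alive arcs are $\beta$-paths.

*Proof:* In this frame, $|b_k|\le a$ and $|v(x_k)|\le2aR$. Let $e_s\subset S_k$. The functions $W_{b_k}$ and $P_{b_k}$ of $e_s(u)-x_k$ are affine in $u$. By Lemma 1 they are bounded by $2$ and $5/\ell$ on $[-\ell,\ell]$. Since $v=P_b-2bW_b-b^2u$, this gives the velocity bounds and

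$$e_s(u)=\big(u,\ kh+b_ku+O(K),\ v(x_k)-b_k^2u+O(Ka)\big).$$

Part (a) follows.

For (b), let $w_0$ be one of the values $kh+b_ku$ belonging to the arc. Put $p_k=kh-w_0$ and $z_k=p_k+b_ku$. Then $|z_k|\le\rho'$, where $\rho'\le\rho+O(K)$ and also $\rho'=O(au)$. Since $b_k=(z_k-p_k)/u$, each step satisfies

$$v(x_{k+1})-v(x_k)=(p_{k+1}^2-p_k^2)/u+O(h(\rho'+1)/u).$$

There are at most $2R/h$ steps, so $v(x_k)-p_k^2/u$ is constant up to $O(a(\rho'+1))$. Moreover,

$$b_k^2u-p_k^2/u=(2b_ku-z_k)z_k/u=O(a\rho').$$

This proves (b).

An alive point $e_s(u)$ lies in the relative interior of the face spanned by $e_{\lfloor s\rfloor}$ and $e_{\lceil s\rceil}$. By conformity, every tetrahedron containing it contains these edges. By Lemma 1, two tetrahedra sharing such an edge have slopes within $2/\ell$ of each other. This proves (c). ■

### B. How Sheets End

We first describe a vertex at which a sheet ends sideways.

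**Definition 3:** A *contact of speed* $\sigma\ge a$ is a pair $(c,\beta)$, with $c$ a vertex, that has the following properties in the frame of $(c,\beta)$.

(C1) If $0<\rho\le D$ and $|u|\le\rho/(100\sigma)$, then the slice at time $u$ contains a $\beta$-path from $w=-\rho$ to $w=-\rho/4$ on which $|v|\le Ca(\rho+Z)$.

(C2) If $\sigma\ge\Lambda^{11}a$ and $-3Z/\sigma\le u\le-Z/\sigma$, then the slice at time $u$ contains a $\beta$-path from $w=-r/10$ to $w=r/10$ on which $|v|\le CaZ$.

Here $C$ is a fixed, sufficiently large constant. □

**Definition 4:** We distinguish three kinds of points $x$ at scale $\ell$, according to what some sheet through $x$ does in the frame of $(x,\beta)$.

- *Hiding:* an edge ends at a vertex $c$ with $u(c)\le K\ell$, and an alive arc at time $u(c)-1$ crosses the strip $|w-w(c)|\le r/10$.
- *Eroding:* for some power of two $t\in[1,\ell]$, there are $\gtrapprox r$ endpoints $c$ of edges such that $(c,\beta)$ is a contact of speed $\sigma=\Lambda^9r/t$. Their times lie in $[\ell,2K\ell]$ and differ pairwise by more than $Z/\sigma$.
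- *Spreading:* an alive arc at time $K\ell$ has lateral extent at least $6\eta KR$.

We use the same names if the property holds after lateral reflection, time reversal, or both. □

Write $w_k(u)=w(e_k(u))$. Given indices $p<q$ of a sheet, define the *depth* of a point with $u>0$ as $\min(\theta^+,\theta^-)$, where

$$\theta^+=\frac{w_q(u)+2-w}{u},\qquad \theta^-=\frac{w-w_p(u)+2}{u}.$$

We have $|w_k(0)-kh|\le1$. Along the line of an edge $e_k$ with $p\le k\le q$, each of $\theta^\pm$ therefore has the form $\mathrm{const}+B/u$ with $0\le B\le3R$. In particular, depth never increases along these lines.

**Lemma 4:** Let $\ell\le T\le K\ell$, and suppose that

$$w_q(u)-w_p(u)\ge10\eta au\qquad\text{for }\ell\le u\le T. \tag{7}$$

If an edge $e_k$ with $p\le k\le q$ ends by time $T$ at depth at least $\eta a$, then $x$ is hiding or eroding.

*Proof:* Assume that $x$ is not hiding. We only use indices in $[p,q]$.

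*Step 1: Levels.* Put $J=\eta r$ and $\theta_j=jr/\ell$ for $1\le j\le J$, so that $\theta_J=\eta a$. Let $u_j\in(\ell,T]$ be the first time at which an edge ends at depth at least $\theta_j$, and let $y_j$ be such an endpoint. At any positive time before $u_j$, every edge of depth at least $\theta_j$ is alive.

We claim that $u_{j+1}-u_j\ge1$. Otherwise consider the time $u_{j+1}-1<u_j$. The strip $|w-w(y_{j+1})|\le r/2$ then has depth at least $\theta_j$, and the lines of $e_p,e_q$ lie on opposite sides of it. A run of consecutive edges inside the strip spans it up to $O(K)$. These edges are alive, so $x$ would be hiding.

*Step 2: Regular levels.* The durations $u_{j+1}-u_j$ sum to at most $K\ell$. By pigeonholing, there are a power of two $t\in[1,8K\ell/J]$ and a set $G\subset[1,J/2]$ such that $J/|G|=O(\Lambda)$ and $t\le u_{j+1}-u_j\le2t$ on $G$.

Call $j\in G$ *regular* if

$$|G\cap[j,j+i)|\ge i|G|/(2J)\qquad\text{for }1\le i\le J/2.$$

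As in the rising sun lemma, the other elements can be covered, from left to right, by disjoint intervals violating this inequality. These intervals have total length at most $J$. Hence at least half of $G$ is regular. For regular $j$,

$$it=O\big(\Lambda(u_{j+i}-u_j)\big)\qquad\text{for }1\le i\le J/2. \tag{8}$$

Set $\sigma=\Lambda^9r/t$. Then $a=O(\sigma/\Lambda)$ and $\sigma t=Z/\Lambda$.

By Step 1, the depth of $y_{j+1}$ is less than $\theta_{j+2}$. After a lateral reflection if necessary, it equals $\theta^+(y_{j+1})$ for at least half of the regular $j$. Fix such a $j$.

*Step 3: Lifetimes.* Let $w_*$ be the lateral position at which $\theta^+=\theta_j$ at time $u_j$. Put

$$r_1=ru_j/\ell\in[r,Kr],\qquad z_k=w_*-w_k(u_j),\qquad \tau_k=u(c_k)-u_j .$$

We have $z_p>2D$ and $z_q<0$, and consecutive $z_k$ differ by $O(K)$. Choose four indices:

- $k_0$ is the least index with $z_k\le r_1/10$;
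- $k_2$ and $k_3$ are the largest indices below $k_0$ with $z_k\ge Z$ and $z_k\ge2D$, respectively;
- $k_1$ is the least index above $k_2$ with $z_k\le r_1/2$.

Then $k_3\le k_2<k_1\le k_0$. Moreover, $0<z_k\le3D$ on $[k_3,k_0]$, $z_k\le2Z$ on $[k_2,k_0]$, and $z_k\ge r_1/3$ on $[k_2,k_1]$.

Let $k\in[k_3,k_0]$. By (7), the depth of $e_k(u_j)$ is $\theta_j+z_k/u_j$. Hence $\tau_k\ge0$, and the depth of $c_k$ is at least $\theta_j+(z_k-3a\tau_k)/u_j$. Put $i=\lfloor(z_k-3a\tau_k)/r_1\rfloor\le J/2$. If $i\ge1$, then $u(c_k)\ge u_{j+i}$. In every case, (8) gives

$$z_k\le r_1+3a\tau_k+O(\Lambda r_1\tau_k/t)\le r_1+\sigma\tau_k. \tag{9}$$

Some $k\in[k_2,k_1]$ has $\tau_k\le2t$. Otherwise this arc is alive at time $u_{j+1}-1\ge u_j$. At that time $e_{k_1}$ has $\theta^+\le\theta_j+r/(2\ell)$, so it lies at least $r/3$ to the right of $y_{j+1}$. The edge $e_{k_2}$ lies at least $Z/2$ to its left, because $w(y_{j+1})\ge w_*-2r_1-O(at)$. Again $x$ would be hiding.

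*Step 4: The contact.* The affine function

$$\phi=4\sigma(u-u_j)+w-w_*$$

increases with time along every line $e_s$. By (9),

$$2\sigma\tau_k-r_1\le\phi(c_k)\le5\sigma\tau_k\qquad\text{on }[k_3,k_0].$$

Let the vertex $c=c_k$ minimize $\phi$ among the endpoints with indices in $[k_2,k_1]$. Then

$$\phi(c)\le10Z/\Lambda,\quad \tau_k\le6t,\quad z_k\le7Z/\Lambda,\quad w(c)=w_*+o(Z).$$

To verify (C1), let $0<\rho\le D$ and $|u-u(c)|\le\rho/(100\sigma)$. Between the times $u_j$ and $u$, each line moves laterally by $o(Z+\rho)$. Start at $e_k(u)$, which is laterally within $\rho/100$ of $c$. Decrease $s$ until the arc first reaches $w(c)-\rho$. This happens by $s=k_3$, and by $s=k_2$ if $\rho\le Z/2$.

Since all the $z$-values involved are positive, the lateral oscillation on this arc is $O(\rho+Z)$. Lemma 3 gives $|v-v(c)|=O(a(\rho+Z))$ on it.

Keep the part after the last visit to $w(c)-\rho/4$. There $\phi\le\phi(c)-\rho/5$.

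- If $\rho\le Z/2$, this is less than $\phi(c_s)$, by minimality.
- If $\rho>Z/2$, it is less than $-r_1\le\phi(c_s)$.

Thus this part is alive, which proves (C1).

For (C2), the times in question precede $u_j$, so the arc over $[k_2,k_0]$ is alive. At time $u_j$ it has lateral extent $O(Z)$ and reaches at least $r/5$ beyond $e_k$ on both sides. When $\sigma\ge\Lambda^{11}a$, all lateral motions involved are $O(aZ/\sigma)=o(r)$. Lemma 3 now gives (C2).

Finally, $u(c)\in[u_j,u_j+6t]$, and the times $u_j$ with $j\in G$ are at least $t$ apart. Keeping every $(\Lambda+7)$-th contact leaves $\gtrapprox r$ contacts whose times differ by more than $\Lambda t=Z/\sigma$. So $x$ is eroding. ■

### C. Counting the Exceptional Points

The sets in Definition 4 are semialgebraic, hence measurable. The next lemma is the main estimate.

**Lemma 5:** At each scale, the eroding points have area $\lessapprox(L^2+R^3N/L)/r$.

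*Proof:* There are $O(\Lambda)$ choices of speed and reflections. Fix one, apply its reflections, and let $X$ be the corresponding set of eroding points.

For each slope interval $[ia,(i+1)a)$, tile the base slice by parallelograms of extent $R$ in $w$ and $aR$ in $P_{ia}$. From each parallelogram choose one point of $X$ with slope in that interval, if there is one. Collect the contacts of all chosen points, each labelled by its point. The resulting family $\mathcal K$ satisfies

$$|\mathcal K|\gtrapprox r\,|X|/(aR^2). \tag{10}$$

Put $\delta=aZ$ and $\|y\|_I=\max_{\beta\in I}|P_\beta(y)|$. If the interval $I$ has length $\omega$ and $\beta$ is within $O(\omega)$ of $I$, then by (4)

$$\|y\|_I\asymp\max\big(\omega^2|u(y)|,\ \omega|W_\beta(y)|,\ |P_\beta(y)|\big). \tag{11}$$

For two contacts $(c,\beta)$ and $(c',\beta')$ we write $\Delta=c-c'$ and $\gamma=\beta-\beta'$.

*Step 1: Nearby slopes.* Let $|I|=\Lambda\sigma$. We claim that a subfamily with slopes in $I$, and with $\|\Delta\|_I\le\delta$ for all pairs, has $\lessapprox1$ members.

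By (11), $u(\Delta)=o(Z/\sigma)$, so all members have different labels. We split the subfamily into $\lessapprox1$ parts in which $|\gamma|\lessapprox a$. If $\sigma<\Lambda^{11}a$, there is nothing to do.

Otherwise cut $I$ into pieces of length $\sigma/\Lambda^{11}$, and take two contacts with slopes in one piece. Then $W_\beta(\Delta)$ and $\gamma Z/\sigma$ are $o(r)$. Let $y_0$ be the point $(-2Z/\sigma,0,0)$ in the frame of $(c,\beta)$. In its slice, both paths from (C2) cross the strip $|w-w(y_0)|\le r/20$. By (4),

$$|P_{\beta'}(y_0-c')|\le\delta+2\gamma^2Z/\sigma=\delta+o(|\gamma|r).$$

Lemma 2 gives $|\gamma|\le4a+O(\delta/r)+o(|\gamma|)$, so $|\gamma|\lessapprox a$.

Within each part, Lemma 3(a), (4) and (11) show that any two labels $x,x'$ satisfy $|w(x-x')|\lessapprox R$ and $|P_\beta(x-x')|\lessapprox aR$. Only $\lessapprox1$ slope intervals and parallelograms are then available. This proves the claim.

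*Step 2: Distant slopes.* Suppose that $|\gamma|\ge\Lambda\sigma/2$, and put

$$\lambda=P_\beta(\Delta)/\gamma-W_\beta(\Delta).$$

By (4), $\lambda$ is unchanged when the contacts are exchanged. We claim that if $|\lambda|\le D$, then

$$\lambda\ge-100\sigma\big(|u(\Delta)|+|W_\beta(\Delta)/\gamma|\big)-O(\delta/|\gamma|). \tag{12}$$

Let $\xi=W_\beta(y-c)$ and $\xi'=W_{\beta'}(y-c')$. From (4),

$$P_\beta(y-c)-P_{\beta'}(y-c')=\gamma(\xi+\xi'-\lambda).$$

In the slice at time $u(c')-W_\beta(\Delta)/\gamma$ we have $\xi=\xi'$. The zero lines of the two functions on the left therefore meet there at $\xi=\lambda/2$.

Suppose that $\rho=-\lambda$ exceeds $100\sigma(|u(\Delta)|+|W_\beta(\Delta)/\gamma|)$. Then (C1) applies to both contacts in this slice, and both paths cross the strip $|\xi+\rho/2|\le\rho/4$. Lemma 2 gives $|\gamma|=O(a+\delta/\rho)$. As $a=o(|\gamma|)$, we get $\rho=O(\delta/|\gamma|)$. This proves (12).

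*Step 3: Rigidity of pinwheels.* A *pinwheel* consists of three contacts with the following properties:

- their slopes differ pairwise by at least $\Lambda\sigma$;
- their vertices are pairwise within $\delta$ in the norm of the interval spanned by the slopes.

The length of that interval is its *width*. Number the contacts $(c_i,\beta_i)$ so that $\omega=\beta_2-\beta_1>0$ is the smallest gap. Put $I=[\beta_1,\beta_2]$ and $\kappa=\omega/(\beta_3-\beta_1)\in[-1,1/2]$.

Suppose that a second pinwheel satisfies

$$|\beta_1-\beta_1'|,\ |\beta_2-\beta_2'|\le\frac\omega\Lambda,\quad |\kappa-\kappa'|\le\frac1\Lambda,\quad \|c_1-c_1'\|_I\le\frac{\omega D}\Lambda. \tag{13}$$

We claim that $\|c_1-c_1'\|_I=O(\delta)$.

Let $(U,W,V)$ be the values of $(\omega^2u,\omega W_{\beta_1},P_{\beta_1})$ at $c_1-c_1'$, and let $M$ be their largest modulus. For this displacement and the slopes $\beta_1+\omega p$ and $\beta_1+\omega p'$, the quantity $\omega\lambda$ equals

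$$F(p,p')=\frac{V+(p+p')W-pp'U}{p-p'}.$$

The first pinwheel has $(p_1,p_2,p_3)=(0,1,1/\kappa)$.

Apply Step 2 to its contact $i$ and to contact $j\ne i$ of the second pinwheel. One of the two slopes is within $\omega$ of $I$, and we use that one as $\beta$. We also have $|\gamma|\ge\omega/2$. By (11), replacing $c_i-c_j'$ with $c_1-c_1'$ changes $\omega\lambda$ by $O(\delta)$, and $|\lambda|=O((M+\delta)/\omega)\le D$.

Replacing the second pinwheel's slope with the corresponding slope of the first changes $F$ by $O(M/\Lambda)$. For the third slope, this follows from

$$F(p,1/\kappa)=\frac{\kappa V+(1+\kappa p)W-pU}{\kappa p-1}.$$

Since $\sigma/\omega\le1/\Lambda$, inequality (12) gives

$$F(p_i,p_j)\ge-O(M/\Lambda+\delta)\qquad\text{for all }i\ne j.$$

But $F$ is antisymmetric. Hence the three numbers

$$V+W,\qquad \kappa V+W,\qquad \kappa V+(1+\kappa)W-U$$

are all $O(M/\Lambda+\delta)$. As $1-\kappa\ge1/2$, so are $U,W,V$. Thus $M=O(\delta)$.

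*Step 4: Packing.* Remove pinwheels from $\mathcal K$ one at a time, always taking one of least width, until none is left. The slopes remaining at any one vertex lie in two intervals of length $\Lambda\sigma$. By Step 1 and (6), there remain $\lessapprox\ell N/L$ contacts.

To each removed pinwheel assign the box given in the frame of $(c_1,\beta_1)$ by

$$|u|\le D/\omega,\qquad |w+D/2|\le D/8,\qquad |v|\le\omega D .$$

It has volume $D^3$. Property (C1) with $\rho=D$ applies at all its times. Since $\omega\le4$, the box lies within $O(D)$ of the mesh. All boxes therefore lie in a region of volume $O(K\ell L^2)$.

Consider the boxes containing a given point $y$, with $\omega$ in one of the $O(\Lambda)$ possible dyadic ranges. Apply Lemma 2 at $y$ to the paths of their first contacts, with half-width $D/8$ and $H=O(\omega D)$. It shows that their slopes $\beta_1$ differ by $O(\omega)$. Also $\|c_1-y\|_I=O(\omega D)$. So these pinwheels split into $\lessapprox1$ groups in which all pairs satisfy (13).

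By Step 3, each group splits into $O(1)$ subgroups whose first vertices are pairwise within $\delta$ in the norm of $[\beta_1-2\omega,\beta_1+2\omega]$. Here $\beta_1$ and $\omega$ belong to one fixed member.

No three first contacts in a subgroup form a pinwheel. Such a pinwheel would be narrower than the three from which it was taken, and it was available when the earliest of them was removed. The first slopes therefore lie in two intervals of length $\Lambda\sigma$. By Step 1, the subgroup has $\lessapprox1$ members.

Thus each point lies in $\lessapprox1$ boxes, and

$$|\mathcal K|\lessapprox\ell L^2/R^3+\ell N/L .$$

Together with (10) and $a\ell=R$, this proves the lemma. ■

**Lemma 6:** At each scale, the hiding points have area $\lessapprox rR^3N/L$, and the spreading points have area $O(L^2/\Lambda^2)$.

*Proof:* It suffices to treat the forward direction of time.

Take two hiding points with the same vertex $c$. Their arcs lie in the same slice. On them, $P_\beta(y-c)$ and $P_{\beta'}(y-c)$, respectively, are $O(KaR)$. These functions have a common zero in the slice at lateral distance at most $2$ from $c$. Lemma 2 with $\rho=r/20$ gives $|\beta-\beta'|\lessapprox ra$.

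By Lemma 3(a), $w(x)=w(c)-\beta u(c)+O(KR)$ then lies in an interval of length $\lessapprox rR$. Given $w(x)$, the bound $Q(c-x)=O(KR^2)$ confines $v(x)$ to an interval of length $\lessapprox aR$. By (6) there are $\lessapprox\ell N/L$ possible vertices $c$. This proves the first claim.

Relate a spreading point $x$ to a point $y$ at time $K\ell$ if

- $|Q(y-x)|\le KR^2$, and
- at that time, an alive arc of a sheet through $x$ crosses the strip $|w-w(y)|\le\eta KR$.

Each $x$ is related to a set of area at least $8\eta KaR^2$. By Lemma 3(a), its arcs lie within vertical distance $O(aR)$ of the parabola

$$v=v(x)-(w-w(x))^2/(K\ell).$$

In particular, all related points $y$ lie in a set of area $O(L^2)$.

Let $x,x'$ be related to the same $y$. The difference of their parabolas is affine, has slope of modulus $2|w(x-x')|/(K\ell)$, and is $O(aR)$ at $w(y)$. If $|w(x-x')|$ exceeds a large constant times $R/\eta$, the two arcs change vertical order across the strip, so they meet. By Lemma 3(c), one tetrahedron then contains an edge of each sheet. Lemma 1 in the base slice gives $|w(x-x')|\le2R+3$, a contradiction.

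So each $y$ is related to a set of area $O(aR^2/\eta)$. By Fubini's theorem, the spreading points have area $O(L^2/(\eta^2K))=O(L^2/\Lambda^2)$. ■

### D. The Number of Vertices

**Proposition 1:** There is an absolute constant $C_0$ with the following property. For $L\ge L_0(A)$, every unit tetrahedralization satisfying (5) has at least $L^3(\log L)^{-C_0}$ vertices.

*Proof:* Call a point of the base slice *exceptional* if it is within $100R$ of a vertex, or if it is hiding, eroding or spreading at some scale. By (6) and Lemmas 5 and 6, these points have area at most

$$O(L^2/\Lambda)+\Lambda^C\big(L^2/r+r^7N/L\big),$$

where the integer $C$ is independent of $m$. Fix $m=\max(13,C+1)$, and suppose that $N\le L^3\Lambda^{-7m-C-1}$. The exceptional area is then $o(L^2)$.

We can thus choose a nonexceptional point $x$ in the inner cube and in the interior of a forward tetrahedron $S_0$. This tetrahedron has diameter at least $100R$ and lateral extent at most $(1+\ell_{S_0}^2)^{1/2}$. Hence $\ell_{S_0}\ge10$ and $|\beta|\le2$. We show that $x$ has sheets of every scale, which is impossible.

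*Slopes.* Every sheet through $x$ satisfies

$$|b_q-b_p|\le20\eta a\qquad\text{for all its indices }p,q. \tag{14}$$

Otherwise, after time reversal if necessary, $b_q-b_p>20\eta a$ for some $p<q$. Then (7) holds with $T=K\ell$. By Lemma 4, every edge with index in $[p,q]$ and depth at least $\eta a$ at time $T$ is alive. This range of depths has lateral extent at least $8\eta KR$. So $x$ would be spreading.

*The first scale.* Suppose that the walk has reached $S_k$, with $|k|h\le R$, with $\ell_{S_k}\ge10$, and with all slopes so far bounded by $3$. By Lemma 1, the points of $S_k$ with $|u|\le R$ are closer than $100R$ to $x$. Thus all vertices of $S_k$ have $|u|>R$.

The edge $e_k$ and the next edge therefore extend beyond the times $\pm R$. The next tetrahedron has time extent at least $2R$ and slope within $2/R$ of $b_k$. By (14) with $a=1$, the walk continues as a sheet of scale $R$ over all $|k|h\le R$.

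*Doubling the scale.* Suppose that the indices $|k|h\le R'$ form a sheet of scale $\ell$, where $R'\ge R/2$. Let $p,q$ be its extreme indices. By (14), condition (7) holds with $T=2\ell$. Moreover, the lines with $|k|h\le R'-100\eta R$ have depth at least $\eta a$ during $[\ell,2\ell]$.

By Lemma 4, none of these edges ends by time $2\ell$. The same holds backwards in time. By (14), they form a sheet of scale $2\ell$.

Over $O(\Lambda)$ doublings, $R'$ decreases by only $o(R)$. We reach a scale above $2AL$, a contradiction. ■

The approximation result now follows by scaling.

**Theorem 1:** There is an absolute constant $C_1$ with the following property. Let $f_N$ be a linear spline over a conformal tetrahedralization of $[0,1]^3$ with $N$ vertices, and let $\|f-f_N\|_\infty\le\varepsilon$. Assume one of the following.

(a) $f$ is a quadratic polynomial with nonsingular Hessian.

(b) $f\in\mathscr C^2$ has second derivatives that are Hölder continuous of order $\alpha-2\in(0,1]$, its Hessian is nonsingular at some point, and all tetrahedra have diameter at most $\varepsilon^{1/\alpha}$.

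Then, for all sufficiently small $\varepsilon$, depending only on $f$ and $\alpha$,

$$N\ge\varepsilon^{-3/2}\big(\log(1/\varepsilon)\big)^{-C_1}.$$

In case (a), the estimates (2) hold for all large $N$.

*Proof:* Consider (a). If the Hessian is definite, then by (3) all tetrahedra have diameter $O(\sqrt\varepsilon)$. The vertices are then $O(\sqrt\varepsilon)$-dense, which gives the claim. If it is indefinite, (3) and an affine change of variables give a unit tetrahedralization satisfying (5), with $L\asymp\varepsilon^{-1/2}$ and $A$ depending only on $f$. Apply Proposition 1. One more logarithm absorbs the constants.

Taking $\varepsilon=N^{-2/3}(\log N)^{-C_1}$ yields the lower bound in (2). Interpolation on a uniform mesh yields the upper bound.

For (b), put $\rho=\varepsilon^{1/\alpha}$. In a fixed ball inside the cube where the Hessian is uniformly nonsingular, choose on the order of $\rho^{-3}$ centres at mutual distance at least $5\rho$. For each centre, take the tetrahedra meeting the ball of radius $\rho$ about it. These subcomplexes have disjoint vertex sets.

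On each of them, $f$ is within $O(\rho^\alpha)=O(\varepsilon)$ of its quadratic Taylor polynomial. The argument for (a) applies uniformly, with $L\asymp\rho/\sqrt\varepsilon\to\infty$. Summing over the centres proves the claim. ■

## IV. Two Examples and the Limits of the Result

*Dimension four.* Proposition 1 has no analogue for $uv+w_1^2+w_2^2$. For integers $0\le i,j\le n$ and $0\le k\le n^2$, take the points

$$p_{i,k}=\Big(0,i,0,\frac{k+i^2}{n}\Big),\qquad q_{j,k}=\Big(n,0,j,\frac{k-j^2}{n}\Big)$$

in the coordinates $(u,w_1,w_2,v)$. The form has the value $l-k$ at $q_{j,l}-p_{i,k}$.

Two consecutive values of each of $i,j,k$ give eight points spanning a prism over a tetrahedron. The form is bounded by $2$ in modulus on differences of points of this prism. The prisms meet face to face, and their union has diameter $O(n)$ and contains a cube of side comparable to $n$. They can be triangulated without new vertices. So $O(n^3)$ vertices suffice for a volume of order $n^4$.

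*Horizon functions.* We have not used the squared $L^2$ rate $N^{-\alpha}$, $1<\alpha\le2$, stated in [8] for interpolation of trivariate horizon functions. That rate needs correction. Let $f$ be the indicator function of $B=\{z\le g(x,y)\}\cap[0,1]^3$, where $g$ is smooth, takes values in $(0,1)$ and has negative definite Hessian.

On a tetrahedron $S$ with a vertex outside $B$, the interpolant is a sum of at most three barycentric coordinates. Its squared error there is at least $c|S\cap B|$. The convex set $B$ has $2N$ disjoint caps of volume at least $cN^{-2}$ each. At least $N$ of them contain no vertex, so they miss every tetrahedron whose vertices all lie in $B$. The squared error is therefore at least a constant times $N^{-1}$.

*Limits.* Theorem 1 determines the exponent for the uniform norm and conformal meshes. We do not know whether the logarithmic factor is needed, or whether the mesh width condition in (b) can be dropped. The proof uses (3) on every tetrahedron, so it does not give the corresponding bound in $L^p$ for finite $p$.
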